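# Near-Optimal Coreset Sizes for Kullback-Leibler and Itakura-Saito Clustering on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$-median clustering in the box $[1,R]^d$ under the generalized Kullback-Leibler (KL) divergence and the Itakura-Saito (IS) divergence. A $\Gamma$-weak coreset preserves, up to a factor $1\pm\epsilon$, the cost of any $k$ centers from a set $\Gamma$. It is strong if $\Gamma$ is the whole box. Let $\Lambda=\log|\Gamma|$, with $\Lambda=\infty$ for strong coresets. We prove that in unrestricted dimension the worst-case coreset size is, up to factors polylogarithmic in $kR/\epsilon$,
$$\frac{k}{\epsilon^2}\min\Big\{\Lambda,\frac R{\epsilon^2},R+\sqrt{kR}\Big\}\ \text{ for KL},\qquad \frac{kR}{\epsilon^2}\min\Big\{\Lambda,k,\frac R{\epsilon^2},R+\sqrt k\Big\}\ \text{ for IS}.$$
The lower bounds allow coreset points anywhere in the box. They assume $k\ge2$, $R\ge12$, $\epsilon\le1/\mathrm{polylog}(kR)$ and $\Lambda\ge\mathrm{polylog}(kR/\epsilon)$, and for IS with finite $\Gamma$ also $k\ge4\log R$. In particular, weak KL coresets can be exponentially smaller than strong ones, while IS coresets need a factor of nearly $R$ even for $\Gamma$ of quasi-polynomial size.

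## 1 Introduction

Clustering replaces a large collection of objects by a few representatives. What makes a representative good depends on the data. Histograms are commonly compared by the Kullback-Leibler divergence, and power spectra by the Itakura-Saito divergence. Both are Bregman divergences, and neither is a metric.

A coreset is a small weighted set that can stand in for the input when clusterings are evaluated. Ackermann and Blömer [1] brought coresets to Bregman clustering by making two restrictions. First, the divergence must be $\mu$-similar, that is, within a factor $1/\mu$ of a Mahalanobis distance. On $[1,R]^d$ this holds with $\mu=1/R$ for KL and $\mu=1/R^2$ for IS. Second, centers must come from a finite set $\Gamma$. For $n$ points, with the dependence on $\mu$ from their Lemma 3.2, their coresets have size
$$\mathcal O\big(\mu^{-2}\epsilon^{-2}k\log(n)\log(k|\Gamma|^k\log n)\big).$$
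They asked whether strong coresets exist, and whether $n$ or $d$ can be eliminated from the size.

In this paper we determine how far their bound can be improved for their two main examples. The two divergences turn out to have different answers.

**1.1 Related work.** The construction in [1] adapts that of Chen [5]. Lucic et al. [13] later gave strong coresets of size $\mathcal O(dk^3\mu^{-2}\epsilon^{-2})$ for all $\mu$-similar divergences. For a restricted class, Feldman et al. [10] gave summaries whose size is independent of $n$ and $d$ but exponential in $1/\epsilon$. Chaudhuri and McGregor [4] approximated KL clustering through the Hellinger distance, a connection we use in Lemma 2.1. We know of no published coreset lower bound for KL or IS clustering that grows with $R$.

Euclidean $k$-means is well understood. Chaining gives strong coresets of size $\tilde{\mathcal O}(k\epsilon^{-2}\min\{\sqrt k,\epsilon^{-2}\})$ [6, 7], and sensitivity sampling [9] attains this bound [2]. Huang, Li and Wu [12] proved it tight for $\epsilon$ above about $k^{-1/4}$. The remaining range was recently settled by Hu et al. [11] for subsets of the input, and by Prabhu et al. [14] for arbitrary coresets. For constant $R$ and $\Lambda=\infty$, both of our formulas reduce to the $k$-means bound.

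**1.2 Our results.** Logarithms are binary, and $\tilde{\mathcal O}$, $\tilde\Omega$ and $\lesssim$ hide factors polylogarithmic in $kR/\epsilon$. Let $\Lambda=\log|\Gamma|$, possibly infinite, and put
$$F_{\rm KL}=\frac{k}{\epsilon^2}\min\Big\{\Lambda,\frac R{\epsilon^2},R+\sqrt{kR}\Big\},\qquad F_{\rm IS}=\frac{kR}{\epsilon^2}\min\Big\{\Lambda,k,\frac R{\epsilon^2},R+\sqrt k\Big\}.$$
We write $F$ for the quantity belonging to the divergence at hand.

- Some inputs need coresets of size $\tilde\Omega(F)$, wherever the coreset points are placed (Theorem 3.1). This holds for $k\ge2$, $R\ge12$, $\epsilon\le1/\mathrm{polylog}(kR)$ and $\Lambda\ge\mathrm{polylog}(kR/\epsilon)$. For IS with finite $\Gamma$ we also need $k\ge4\log R$.
- For $k,R\ge2$, every input has a coreset of size $\tilde{\mathcal O}(F)$ consisting of input points (Theorem 4.1). The size is independent of $n$ and $d$. This is an existence result, and we claim no running time.

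Within the range of Theorem 3.1 there are three notable consequences.

1. *For KL, weak coresets can be exponentially smaller than strong ones.* Fix $k$, and let $1/\epsilon$ and $\Lambda$ be polylogarithmic in $R$. Weak coresets then have size $\mathrm{polylog}\,R$, while strong ones need $R/\mathrm{polylog}\,R$ points.
2. *For IS, polynomial dependence on $1/\mu$ is unavoidable even for weak coresets.* With polylogarithmic $\Lambda$ the optimal size is $\tilde\Theta(k\mu^{-1/2}\epsilon^{-2})$.
3. *Strong IS coresets are quadratic in $k$ for $k\le R$.* Their optimal size is then $\tilde\Theta(k^2R\epsilon^{-2})$.

**1.3 Our techniques.** Our hard instance borrows its layout from [12, 11]. About half of the centers serve most of the input cheaply, and the others probe one expensive piece of it. The dependence on $R$ has two new sources. For both divergences, a center can cheaply adjust its cost on many rare, large coordinates at once. For IS, a center with a small coordinate also magnifies differences between large input coordinates.

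To handle arbitrary coreset points we draw the probing centers at random. Their distribution is biased in a way that many input points detect but no coreset point does. The bias is a Riesz product over a Gaussian, in the spirit of the hidden-direction distributions of [8, 3]. Unlike [14], we do not need to show that the coreset lies near the input.

The upper bound follows the chaining approach of [6, 7, 2]. As in [15], we derive covering numbers from mistake bounds. For IS we run the underlying perceptron in the geometry of the divergence, where it loses a factor $R$ instead of $1/\mu=R^2$.

## 2 Preliminaries

In this section we collect the properties of the two divergences that we need, and we define coresets.

**2.1 The two divergences.** The scalar generators $\phi(x)=x\ln x-x$ and $\phi(x)=-\ln x$, summed over coordinates, give
$$\mathrm D_{\rm KL}(x,y)=\sum_i\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big),\qquad \mathrm D_{\rm IS}(x,y)=\sum_i\Big(\frac{x_i}{y_i}-\ln\frac{x_i}{y_i}-1\Big).$$
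We write $\mathrm D$ for either one, in any dimension. Scaling all coordinates multiplies $\mathrm D$ by a constant, so only the ratio $R$ of the box matters. As for all Bregman divergences,
$$\mathrm D(x,c)=\mathrm D(x,z)+\mathrm D(z,c)+\langle x-z,\nabla\phi(z)-\nabla\phi(c)\rangle.\tag{2.1}$$
For positive scalars we have
$$\phi''(y)(x-y)^2\le2\max\{1,x/y\}\,\mathrm D(x,y).\tag{2.2}$$
For KL this holds because $\phi''\ge1/\max\{x,y\}$ between $x$ and $y$. For IS it follows from $\mathrm D(x,y)=\int_1^{x/y}\frac{s-1}s\,ds$.

Let $\tau=1$ for KL and $\tau=R$ for IS.

**LEMMA 2.1.** *For $x,y,c\in[1,R]^d$ we have $\big(\sqrt{\mathrm D(x,c)}-\sqrt{\mathrm D(y,c)}\big)^2\le\tau(2+\ln R)\,\mathrm D(x,y)$.*

*Proof.* By the Euclidean triangle inequality we may assume $d=1$. We use $e^u-u-1\ge u^2/(2+|u|)$, which holds for all real $u$.

For KL, put $u=\ln(c/x)$, so that $\mathrm D(x,c)=x(e^u-u-1)$. The squared derivative of $\sqrt{\mathrm D(x,c)}$ with respect to $\sqrt x$ is $xu^2/\mathrm D(x,c)\le2+\ln R$. Moreover $(\sqrt x-\sqrt y)^2\le\mathrm D(x,y)$.

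For IS, the squared derivative with respect to $\ln x$ is $(x/c-1)^2/(4\mathrm D(x,c))\le R/2$, by (2.2). Moreover $\ln^2(x/y)\le(2+\ln R)\mathrm D(x,y)$. □

**2.2 $\Gamma$-weak coresets.** Let $\mathcal X$ be the box, $\mathrm D(p,C)=\min_{c\in C}\mathrm D(p,c)$ and $\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm D(p,C)$. We write $\mathrm{cost}_w$ for the weighted sum.

**DEFINITION 2.1. ([1])** *Let $P,\Gamma\subseteq\mathcal X$ with $P$ finite. A finite set $S\subseteq\mathcal X$ with nonnegative weights $w$ of sum $|P|$ is a $\Gamma$-weak $(k,\epsilon)$-coreset of $P$ if all $k$-element sets $C\subseteq\Gamma$ satisfy*
$$|\mathrm{cost}_w(S,C)-\mathrm{cost}(P,C)|\le\epsilon\,\mathrm{cost}(P,C).$$
*It is strong if $\Gamma=\mathcal X$.*

## 3 Lower bound

In this section we prove the following theorem.

**THEOREM 3.1.** *There is an absolute constant $c$ with the following property. Let $k\ge2$, $R\ge12$, $0<\epsilon\le\log^{-c}(kR)$ and $\Lambda\ge\log^c(kR/\epsilon)$. For IS, assume also that $k\ge4\log R$ or $\Lambda=\infty$. Then there are $d\le\mathrm{poly}(kR/\epsilon)$ and finite sets $P,\Gamma\subseteq[1,R]^d$ with $\log|\Gamma|\le\Lambda$ such that every $\Gamma$-weak $(k,\epsilon)$-coreset of $P$ has $\tilde\Omega(F)$ points.*

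Put $\ell=\lceil c_0\log(kR/\epsilon)\rceil$ and $L=16\ell^3$. We take the constant $c_0$ large, and we freely use inequalities that hold for large $\ell$. We then choose $c$ so that $\epsilon\le\ell^{-18}$ and $\Lambda\ge\ell^5$.

**3.1 Hiding a bias.** Our main tool is the next lemma, whose proof is given in the appendix.

**LEMMA 3.1.** *Let $P$ be a set of $N\le2^{\ell/10}$ indices, each belonging to a row $a(p)\in[A]$, and let $1\le A,M\le N$. There are distinct words $v_p\in\{0,1\}^L$ with $L/2$ ones each, and sets $B(y)\subseteq P$ of size at most $\ell^3$ for $y\in\mathbb R^{A+L}$, with the following property. Put $y_p=(e_{a(p)},v_p)$. For each $U\subseteq P$ with at most $M$ members per row there is a distribution $\nu_U$ of a vector $\zeta\in[-\ell,\ell]^{A+L}$ such that:*

*i) If $U\cap B(y)=\emptyset$, or if $y=y_p$ with $p\notin U$, then the laws of $\langle\zeta,y\rangle$ under $\nu_U$ and $\nu_\emptyset$ have total variation distance $\mathcal O(2^{-\ell})$.*

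*ii) If $p\in U$, the expectation of $\min\{0,\langle\zeta,y_p\rangle\}$ under $\nu_U$ exceeds that under $\nu_\emptyset$ by at least $\ell^{-7}M^{-1/2}$.*

**3.2 The input set.** Rescale the box to $[1/3,R/3]^d$. Let $r\ge2$ be the largest power of two with $r\le R/6$. The construction has three parameters: a number $t$, a power of two $H$, and a positive integer $A$. For KL we take $t=1$, and for IS we allow $t\in\{1,r\}$. We require
$$t\le H\le\frac t{\epsilon^2\ell^{36}},\qquad A\le\frac{rH}t,\tag{3.1}$$
together with one of the following conditions, which also defines $k_0$.

- **(S1)** $k_0:=(H-1)A\le k/2-1$.
- **(S2)** The divergence is IS, $H=t=r$, and $k_0:=A\log r\le k/2-1$.

Set
$$J=k-k_0-1\ge k/2,\qquad M=\Big\lfloor\frac t{H\epsilon^2\ell^{36}}\Big\rfloor,\qquad h=\sqrt{t/H},\qquad\theta=hH.$$
The input $P$ has $M$ points for each combination of a *patch* $i\in\{0,1\}^{\log H}$, a *row* $a\in[A]$ and a *column* $j\in[J]$. Thus
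$$N=|P|=HAJM=\tilde\Omega(ktA/\epsilon^2).$$
Since $N\le kR^2/\epsilon^4$, each of $N,k,R,L,1/\epsilon$ is at most $2^{\ell/10}$. Take the words $v_p$ from Lemma 3.1. Also fix distinct words $u_1,\dots,u_J\in\{0,1\}^L$ with $L/2$ ones each, and let $u_0=\mathbf 1$.

The coordinates are divided into blocks, and input points and centers are constant on each block. A block of weight $\alpha$ has $\alpha r(r-1)$ coordinates, and we divide all costs by $r(r-1)$. Let $K=(2L+1)H$. A point $p$ in patch $i$, row $a$ and column $j$ is defined as follows.

| Blocks | Weight | Value of $p$ |
|---|---|---|
| patch blocks $(s,b)\in[\log H]\times\{0,1\}$ | $24LH/r$ | $r$ if $i_s=b$, else $1$ |
| row blocks $b\in[A]$ | $H/(r-1)$ | $r$ if $b=a$, else $1$ |
| code blocks $b\in[L]$ | $H/t$ | $t+th\,(v_p)_b$ |
| column blocks $b\in[L]$ | $H/t$ | $t+th\,(u_j)_b$ |
| $2^{3\ell}+1$ spare blocks | $6K$ | $1$ |

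For any $x\in\mathcal X$, let $\bar x_b$ be its mean on block $b$. Define $y(x)\in\mathbb R^{A+L}$ to have entries $(\bar x_b-1)/(r-1)$ for row blocks and $(\bar x_b-t)/(th)$ for code blocks. Define $y'(x)\in\mathbb R^L$ by the latter formula on column blocks. Then $y(p)=y_p$ and $y'(p)=u_j$. Every entry of $y(x)$ has absolute value at most $R\sqrt H$, so
$$\theta\|y(x)\|_1\le2^{\ell/2}\qquad\text{for all }x\in\mathcal X.\tag{3.2}$$

**3.3 The candidate centers.** Fix a patch $i$ and a spare block $b^*$. Let $z_i$ agree with patch $i$ on the patch blocks, and let it have value $t$ on code and column blocks and value $1$ elsewhere. Call $\xi\in\mathbb R^{A+L}$ *admissible* if $\|\xi\|_\infty\le1/L$.

For $0\le j\le J$ and admissible $\xi$, we define a *probe* $c=c_j(\xi)$ by $\phi'(c_b)=\phi'((z_i)_b)-\gamma_b$, where
$$\gamma_b=\begin{cases}h(\frac12+\xi_b)&\text{on row blocks,}\\ \frac12+\xi_b&\text{on code blocks,}\\ 1-(u_j)_b&\text{on column blocks,}\\0&\text{elsewhere.}\end{cases}$$
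As $0\le\gamma_b\le1$, all values of $c$ lie in $[1/e,r]$. On a row block $\mathrm D(1,c_b)\le\gamma_b^2/2\le h^2/2$. On a code or column block $\mathrm D(t,c_b)\le t$. By (3.1),
$$\mathrm D(z_i,c)\le\frac{At}{2(r-1)}+2LH\le K.$$
Since $\mathrm D(1,2)>1/6$, we can change the value of $c$ on $b^*$ within $[1,2]$ so that $\mathrm D(z_i,c)=K$ exactly. This completes the definition of the probe. By (2.1), every $x\in\mathcal X$ satisfies
$$\big|\mathrm D(x,c_j(\xi))-f_j(x)-\theta\langle\xi,y(x)\rangle\big|\le6K|\bar x_{b^*}-1|,\tag{3.3}$$
where
$$f_j(x)=\mathrm D(x,z_i)+K+\tfrac\theta2\langle\mathbf 1,y(x)\rangle+\theta\langle\mathbf 1-u_j,y'(x)\rangle$$
does not depend on $\xi$. For input points the right-hand side of (3.3) is zero.

We also use $k_0$ *service centers*. Each belongs to a row $a$. Off the patch blocks it agrees with $z_i$, except that it has value $r$ on row block $a$.

- Under (S1), each row has one service center for each patch $i'\ne i$. It agrees with $i'$ on the patch blocks.
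- Under (S2), each row has one service center for each $s\in[\log H]$. It has value $1$ on patch block $(s,i_s)$ and value $r$ on all other patch blocks.

A *query* consists of the service centers and the probes $c_0(0),c_1(\xi_1),\dots,c_J(\xi_J)$. These are $k$ distinct centers. Let $\Gamma$ contain the centers of all queries, over all $i$ and $b^*$, whose vectors $\xi_j$ have entries in $2^{-\ell}\mathbb Z$. Then $\log|\Gamma|=\mathcal O(\ell(A+L))\le\ell^5A$.

**LEMMA 3.2.** *Every query $C$ has $\mathrm{cost}(P,C)\le\ell^6N$. If $p$ lies in the chosen patch $i$ and in column $j$, then*
$$\mathrm D(p,C)=f_0(p)+\theta\min\{0,\langle\xi_j,y_p\rangle\}.$$

*Proof.* Against the value $t$, the code and column blocks of an input point cost at most $L(H/t)h^2/2=L/2$ in total.

Let $p$ lie in patch $i$ and column $j$. Its row block contributes at most $H\ell$ to $\mathrm D(p,z_i)$. Hence
$$f_0(p)\le H\ell+L/2+K+\tfrac\theta2(1+L/2)\le3LH.$$
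Each service center has value $1$ on some patch block where $p$ has value $r$. By (2.2) we have $\mathrm D(r,1)\ge r/8$, so this block alone costs at least $3LH$.

Furthermore $f_j(p)=f_0(p)$, while $f_{j'}(p)\ge f_0(p)+\theta$ for $j'\notin\{0,j\}$. Admissible vectors satisfy $|\langle\xi,y_p\rangle|\le1$, and the formula follows. The patch has $N/H$ points, so it costs at most $3LN$.

A point of another patch has a service center at cost at most $L/2$ under (S1). Under (S2), choose a position $s$ at which its patch differs from $i$. The corresponding service center of its row costs at most
$$L/2+24L\log(r)\,\mathrm D_{\rm IS}(1,r)\le25L\ell^2,$$
because $\mathrm D_{\rm IS}(1,r)\le\ln r$. Summing over $P$ gives the bound. □

**LEMMA 3.3.** *Every $\Gamma$-weak $(k,\epsilon)$-coreset $S$ of $P$ has more than $N/(2\ell^3)$ points.*

*Proof.* We first choose $b^*$. Take any query in $\Gamma$. Its centers have value $1$ on all spare blocks but one, and its cost on $S$ is at most $2\ell^6N$. By (2.2), scalars in the box satisfy $\mathrm D(x,1)\ge(x-1)^2/(2R)$. Averaging over the other $2^{3\ell}$ spare blocks gives a block $b^*$ with $\sum_{x\in S}w(x)(\bar x_{b^*}-1)^2\le2^{-2\ell}N$. By Cauchy-Schwarz,
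$$6K\sum_{x\in S}w(x)|\bar x_{b^*}-1|\le6K2^{-\ell}N\le\epsilon N.\tag{3.4}$$

Suppose that $|S|\le N/(2\ell^3)$. At least $N/2$ input points lie in none of the sets $B(y(x))$ with $x\in S$. Choose a patch $i$ that contains a set $U$ of at least $N/(2H)$ such points. Let $U_j$ be the part of $U$ in column $j$. It has at most $M$ members per row.

Consider the queries for $i$ and $b^*$. For admissible $\boldsymbol\xi=(\xi_1,\dots,\xi_J)$, let $G(x,\boldsymbol\xi)$ be the minimum of $f_0(x)$, the numbers $f_j(x)+\theta\langle\xi_j,y(x)\rangle$, and the divergences from $x$ to the service centers. For $x\in P$ this is the cost of $x$ under the query. Rounding $\boldsymbol\xi$ toward zero to the grid changes $G$ by at most $\epsilon$, by (3.2). So the coreset property, (3.3), (3.4) and Lemma 3.2 give
$$\Big|\sum_{p\in P}G(p,\boldsymbol\xi)-\sum_{x\in S}w(x)G(x,\boldsymbol\xi)\Big|\le2\epsilon\ell^6N\tag{3.5}$$
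for all admissible $\boldsymbol\xi$.

Now put $\xi_j=\zeta_j/(\ell L)$ with independent $\zeta_j$. We compare the experiment $\zeta_j\sim\nu_{U_j}$ with the experiment $\zeta_j\sim\nu_\emptyset$.

Let $x\in S$ or $x\in P\setminus U$. The value $G(x,\boldsymbol\xi)$ depends only on the independent variables $\langle\zeta_j,y(x)\rangle$. By Lemma 3.1 i), their joint laws in the two experiments are at total variation distance $\mathcal O(k2^{-\ell})$. By (3.2), $G(x,\boldsymbol\xi)$ stays within $2^{\ell/2}$ of $G(x,0)$. Its two expectations therefore differ by at most $\epsilon/2$.

For $p\in U$, Lemmas 3.2 and 3.1 ii) show that the expectation is larger in the first experiment by at least
$$\frac{\theta}{\ell^8L\sqrt M}\ge\frac{\epsilon\ell^7H}{16}.$$
Hence the expectation of the difference in (3.5) changes by at least $\epsilon\ell^7N/32-\epsilon N$ between the experiments. This exceeds $4\epsilon\ell^6N$, contradicting (3.5). □

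**3.4 Proof of Theorem 3.1.** Let $\Lambda'=\lfloor\Lambda/\ell^5\rfloor\ge1$ and $E=\epsilon^{-2}\ell^{-36}\ge1$. By Lemma 3.3, any permitted parameters with $A\le\Lambda'$ give the lower bound $\tilde\Omega(ktA/\epsilon^2)$, in dimension $2^{\mathcal O(\ell)}$. We use four choices, rounding $H$ down to a power of two.

| | Divergence and range | $t$ | $H$ | $A$ | Condition |
|---|---|---|---|---|---|
| 1 | both, $k\ge2$ | $1$ | $1$ | $\min\{\Lambda',r\}$ | (S1) |
| 2 | KL, $k\ge4r$ | $1$ | $\min\{E,\sqrt{k/(4r)}\}$ | $\min\{\Lambda',rH\}$ | (S1) |
| 3 | IS, $k\ge4\log R$ | $r$ | $r$ | $\min\{\Lambda',r,\lfloor k/(4\log r)\rfloor\}$ | (S2) |
| 4 | IS, $k\ge4r^2$ | $r$ | $\min\{rE,\sqrt k/2\}$ | $\min\{\Lambda',H\}$ | (S1) |

All four satisfy (3.1). In the first $k_0=0$, and in the others $k_0\le k/4\le k/2-1$.

For KL, choice 1 gives $\tilde\Omega(F_{\rm KL})$ when $k<4r$, and choice 2 does so otherwise. For IS with $k\ge4\log R$, choice 3 gives $\tilde\Omega(F_{\rm IS})$ when $k<4r^2$, and choice 4 does so otherwise. Finally, if $k<4\log R$ and $\Lambda=\infty$, then $F_{\rm IS}\lesssim kR/\epsilon^2$ and choice 1 suffices. □

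## 4 Coreset construction

In this section we show that the lower bounds are attained.

**THEOREM 4.1.** *Let $k,R\ge2$ and $0<\epsilon<1$. For every finite $P\subseteq[1,R]^d$ and every $\Gamma\subseteq[1,R]^d$ with $|\Gamma|\ge k$, some weighted subset of $P$ of size $\tilde{\mathcal O}(F)$ is a $\Gamma$-weak $(k,\epsilon)$-coreset.*

**4.1 Sampling.** Let $k\Delta$ be the optimal cost with centers anywhere in the box. If $\Delta=0$, then $|P|\le k$, so assume $\Delta>0$.

We split $P$ into at most $3k$ parts $P_i$, with sizes $n_i$ and anchors $a_i$, such that $\sum_{p\in P_i}\mathrm D(p,a_i)\le\Delta$. A point whose optimal cost exceeds $\Delta/2$ forms its own part and is its own anchor. The other points of each optimal cluster keep their center as anchor. We pack them greedily, closing a part once its cost exceeds $\Delta/2$. This creates fewer than $2k$ singletons and closed parts, and at most $k$ further parts.

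From each $P_i$ we draw a multiset $S_i$ of $m$ independent samples, with probabilities $\pi_p$ proportional to $\mathrm D(p,a_i)+\Delta/n_i$. Here $m$ is $F/k$ times a sufficiently large polylogarithmic factor. A sample $p$ receives weight $w_p=1/(m\pi_p)$, and $S=\bigcup_iS_i$. The normalized weights $W_p=mw_p/\Delta$ satisfy
$$W_p\mathrm D(p,a_i)\le2,\qquad W_p\le2n_i/\Delta\qquad(p\in S_i).\tag{4.1}$$

**4.2 Short descriptions of centers.** Fix the sample and numbers $H\ge1$ and $0<\theta\le2H$, with $H$ and $1/\theta$ at most $\mathrm{poly}(kR/\epsilon)$. To *describe* some numbers means to give a bit string from which they can be recovered within $\mathcal O(\theta)$. The decoder knows $P$, its parts and anchors, the weighted sample, $H$ and $\theta$. Naming a sample takes $\lesssim1$ bits, and so does rounding a polynomially bounded number to a multiple of $\theta$.

**LEMMA 4.1.** *Let $p$ range over a known subset of $S$.*

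*i) If known vectors $z_p$ and a known bound $\gamma\ge\|g\|$ satisfy $\gamma\|z_p\|\le B$, then the numbers $\langle z_p,g\rangle$ can be described with $\lesssim1+B^2/\theta^2$ bits.*

*ii) Let $z,c\in\mathcal X$. Suppose that $z$, $W$ and a polynomially bounded $\Phi$ are known, that $W_p\le W$ for all $p$, and that $W\mathrm D(z,c)\le\Phi$. Then the numbers $\min\{W_p\mathrm D(p,c),2H\}$ can be described with $\lesssim1+RH\Phi/\theta^2$ bits.*

*Proof.* i) Scale so that $\gamma=1$, and start with $g'=0$. While some $p$ has $|\langle z_p,g-g'\rangle|>\theta$, add $\pm\theta z_p/B^2$ to $g'$, using the sign of this inner product. Each step lowers $\|g-g'\|^2$ by at least $\theta^2/B^2$. The list of steps is the description.

ii) Compare $u_p=W_p\mathrm D(p,c)$ with the estimate $e_p=W_p(\mathrm D(p,z)+\mathrm D(z,c))$. Suppose that for some $p$ their truncations at $2H$ differ by more than $\theta$. Then $\delta=|u_p-e_p|>\theta$, and
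$$W_p\mathrm D(p,z)\le e_p\le2H+\delta\le4H\delta/\theta.$$
Move to $z'=z+\eta(p-z)$, where $|\eta|=\theta/(32RH)$ and $\eta$ has the sign of $e_p-u_p$. No coordinate changes by more than half its value. Taylor's theorem and (2.2) therefore give $\mathrm D(z',z)\le4\eta^2R\,\mathrm D(p,z)$. By (2.1),
$$W_p\big(\mathrm D(z',c)-\mathrm D(z,c)\big)\le16\eta^2RH\delta/\theta-|\eta|\delta=-|\eta|\delta/2.$$
Clipping $z'$ to the box does not increase $\mathrm D(z',c)$. We take the clipped point as the new $z$ and repeat.

Each step lowers $W\mathrm D(z,c)$ by at least $\theta^2/(64RH)$. The description consists of the samples and signs used, followed by the rounded final value of $W\mathrm D(z,c)$. □

**LEMMA 4.2.** *Assume $\theta^2\lesssim\tau H$, and let $S'$ be a known union of at most $k'$ sets $S_i$, where $k'\ge1$. For $c\in\Gamma$, the numbers $\min\{W_p\mathrm D(p,c),2H\}$ with $p\in S'$ can be described with $\lesssim QH/\theta^2$ bits, where*
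$$Q=\min\{\Lambda,RH,R+k'\}\ \text{ for KL},\qquad Q=R\min\{\Lambda,H,k'\}\ \text{ for IS}.$$

*Proof.* Since $1\lesssim\tau H/\theta^2$, naming $c$ gives the first term of each minimum.

Call $p$ *near* if $W_p\mathrm D(p,c)\le2H$. All other samples have value $2H$, so we may assume that near samples exist. Name a near sample $p_0$ of largest weight. Heavier samples have value $2H$. For the rest, Lemma 4.1 ii) with $z=p_0$, $W=W_{p_0}$ and $\Phi=2H$ gives the second term.

For the third term, name in each $S_i\subseteq S'$ a near sample $q$ of largest weight, if there is one. Only the samples $p\in S_i$ with $W_p\le W_q$ remain to be described. Write $a=a_i$.

*KL.* Let $g=\nabla\phi(p_0)-\nabla\phi(c)$. All coordinates are at least $1$, so
$$\|g\|^2\le4\|\sqrt{p_0}-\sqrt c\|^2\le4\mathrm D(p_0,c)\le8H/W_{p_0}.$$
By (2.1),
$$\mathrm D(p,c)=\mathrm D(q,c)+\mathrm D(p,p_0)-\mathrm D(q,p_0)+\langle p-q,g\rangle.$$
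We record the rounded value of $W_q\mathrm D(q,c)$ for each part. By (2.2) and (4.1), $\|p-q\|^2\le4R(\mathrm D(p,a)+\mathrm D(q,a))\le16R/W_p$. A single use of Lemma 4.1 i), with $z_p=W_p(p-q)$ and $B^2=\mathcal O(RH)$, now handles all parts together. The total is $\lesssim k'+RH/\theta^2$ bits.

*IS.* We treat each part separately. Let $T$ be the set of coordinates $j$ with $q_j<a_j/2$. Each of them contributes more than $1/6$ to $\mathrm D(q,a)$, so $|T|\le12/W_q$. On $T$ we apply Lemma 4.1 ii), starting from $z=\mathbf 1$, with $W=W_q$ and $\Phi=12\ln R$.

Outside $T$ we use (2.1) with $z=a$. By Lemma 2.1, $W_q\mathrm D(a,c)\lesssim H+R$, so we can record the rounded contribution of these coordinates to $W_q\mathrm D(a,c)$. The cross term is
$$\sum_{j\notin T}\frac{p_j-a_j}{\sqrt{a_j}}\cdot\frac{a_j/c_j-1}{\sqrt{a_j}}.$$
By (2.2), the first vector has squared norm at most $2R\,\mathrm D(p,a)\le4R/W_p$. For the second, write
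$$\frac{a_j}{c_j}-1=\frac{a_j}{q_j}\Big(\frac{q_j}{c_j}-1\Big)+\Big(\frac{a_j}{q_j}-1\Big).$$
Using $a_j\le2q_j$ and (2.2), its squared norm is at most $8\mathrm D(q,c)+16\mathrm D(q,a)=\mathcal O(H/W_q)$. After multiplication by $W_p$, Lemma 4.1 i) applies with $B^2=\mathcal O(RH)$.

The decoder adds the contributions on and outside $T$ and truncates at $2H$. Each part takes $\lesssim RH/\theta^2$ bits. □

**4.3 Proof of Theorem 4.1.** It suffices to obtain error $\mathcal O(\epsilon)$ for small $\epsilon$. Let $\sigma_p$, $p\in S$, be independent random signs. We use the standard bound
$$\mathrm E\max_{v\in V}|\langle\sigma,v\rangle|\le\sqrt{2\ln(2|V|)}\,\max_{v\in V}\|v\|.\tag{4.2}$$

**LEMMA 4.3.** *For every outcome of the sampling,*
$$\mathrm E_\sigma\sup_{C\subseteq\Gamma,\,|C|=k}\frac{|\sum_{p\in S}\sigma_pw_p\mathrm D(p,C)|}{\mathrm{cost}(P,C)+\mathrm{cost}_w(S,C)}=\mathcal O(\epsilon).$$

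*Proof.* Given $C$, put $u_p=W_p\mathrm D(p,C)$. Let $Y$ be the least number $2^jk$, $j\ge0$, such that $Y\Delta$ is at least four times the denominator. As $\mathrm{cost}(P,C)\ge k\Delta$, the denominator is at least $Y\Delta/8$. It thus suffices to bound $|\sum_p\sigma_pu_p|/(mY)$.

*Baselines.* At least half of the points $q\in P_i$ satisfy $\mathrm D(q,a_i)\le2\Delta/n_i$. Let $q_i$ minimize $\mathrm D(\cdot,C)$ among them. Define
$$b_i=2n_i\mathrm D(q_i,C)/\Delta,\qquad u_p^0=W_p\mathrm D(q_i,C)\le b_i\quad(p\in S_i).$$
Then $\sum_ib_i\le Y$, and both $\sum_pu_p$ and $\sum_pu_p^0$ are at most $mY$.

We have $u_p^0=b_i\cdot W_p\Delta/(2n_i)$, where the second factor lies in $[0,1]$ and does not depend on $C$. Applying (4.2) to the at most $3k$ parts gives
$$\mathrm E\sup_C\frac{|\sum_p\sigma_pu_p^0|}{mY}=\mathcal O\big(\sqrt{\log(k)/m}\big)=\mathcal O(\epsilon).$$

It remains to treat $u_p-u_p^0$. Let $\tau'=12\tau(2+\ln R)$. Two applications of Lemma 2.1 through $a_i$, together with (4.1), give
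$$\big|\sqrt{u_p}-\sqrt{u_p^0}\big|\le\sqrt{\tau'},\qquad\text{so}\qquad|u_p-u_p^0|\le\tau'+2\sqrt{\tau'\min\{u_p,u_p^0\}}.\tag{4.3}$$
If $Y\ge(9k/\epsilon)^2\tau'$, this already yields $\sum_p|u_p-u_p^0|\le\epsilon mY$. Only logarithmically many values of $Y$ remain.

*Slices.* Let $\psi_1(u)=\min\{u,2\}$, and let $\psi_H(u)=\min\{u,2H\}-\min\{u,H\}$ for $H=2,4,\dots$. These functions sum to $u$, and only $H\le mY$ matters. Let $n_0\lesssim1$ be the number of relevant pairs $(Y,H)$. Fix one pair, and for each $C$ with this value of $Y$ consider the vector
$$x=\big(\psi_H(u_p)-\psi_H(u_p^0)\big)_{p\in S}.$$
A nonzero entry requires $\min\{u_p,u_p^0\}<2H$ and, if $H\ge2$, also $\max\{u_p,u_p^0\}>H$. Together with $|S|\le3km$ and $Y\ge k$, this has three consequences.

- The vector $x$ has at most $3mY/H$ nonzero entries.
- By (4.3), $\|x\|_\infty\le\theta_1:=\min\{2H,\tau'+2\sqrt{2\tau'H}\}\lesssim\sqrt{\tau H}$.
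- The support of $x$ meets at most $k'$ parts, where $k'=3k$ if $H<4\tau'$ and $k'=\min\{3k,4Y/H\}$ otherwise. In the latter case, (4.3) forces $b_i\ge H/4$ for every such part.

If $k'<1$, then $x=0$, so assume $k'\ge1$.

*Chaining.* Put $\theta_0=\epsilon H/n_0$, and let $\theta_0\le\theta\le\theta_1$. We describe $x$ by listing the parts that meet its support, rounding all $b_i$, and applying Lemma 4.2 to each center. This takes $\lesssim kQH/\theta^2$ bits. Choosing one vector for each description gives an $\mathcal O(\theta)$-net in the maximum norm, whose members obey the same support bound.

Write $x$ as a telescoping sum of its approximations at the scales $\theta_1,\theta_1/2,\dots$ that are at least $\theta_0$, plus a remainder. The remainder has $\ell_1$-norm $\mathcal O(\theta_0mY/H)$. The increment at scale $\theta$ has Euclidean norm $\mathcal O(\theta\sqrt{mY/H})$. By (4.2),
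$$\mathrm E\sup_x\frac{|\langle\sigma,x\rangle|}{mY}\le\mathcal O(\epsilon/n_0)+\tilde{\mathcal O}\Big(\sqrt{\frac{kQ}{mY}}\Big).$$
The second term is present only if $\theta_0\le\theta_1$, and then $H\lesssim\tau/\epsilon^2$.

For KL we always have $k'\lesssim Y/H$. Since $Y\ge k$,
$$\frac{kQ}Y\lesssim\min\Big\{\Lambda,\frac R{\epsilon^2},R+\min\Big\{RH,\frac kH\Big\}\Big\}\le\frac{\epsilon^2F_{\rm KL}}k.$$
For IS we have $kQ/Y\lesssim R\min\{\Lambda,k,R/\epsilon^2\}$. If $H<4\tau'$, then also $kQ/Y\lesssim R^2$. Otherwise $kQ/Y\lesssim R\min\{H,k/H\}\le R\sqrt k$. Thus $kQ/Y\lesssim\epsilon^2F_{\rm IS}/k$.

By the choice of $m$, each pair $(Y,H)$ contributes $\mathcal O(\epsilon/n_0)$. Summing over the pairs proves the lemma. □

Let $e$ be the supremum of the relative error of $S$ over all $k$-element sets $C\subseteq\Gamma$. It is bounded, because $P$ is finite. The samples are independent and the estimate is unbiased. So symmetrization and Lemma 4.3 give $\mathrm Ee\le\mathcal O(\epsilon)(2+\mathrm Ee)$, whence $\mathrm Ee=\mathcal O(\epsilon)$.

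The total weight has mean $|P|$ and, by (4.1), variance at most $2|P|^2/m$. By the inequalities of Markov and Chebyshev, some outcome has $e=\mathcal O(\epsilon)$ and total weight $(1\pm\mathcal O(\epsilon))|P|$. Rescaling its weights to sum to $|P|$ gives a coreset of size at most $3km=\tilde{\mathcal O}(F)$. □

## 5 Conclusion

In the range of Theorem 3.1, we have determined the worst-case size of weak and strong coresets for KL and IS up to polylogarithmic factors. For KL, restricting the centers as in [1] can remove all polynomial dependence on $1/\mu$. For IS it cannot, once $\Gamma$ has quasi-polynomial size.

Several questions remain. Our lower bounds do not cover constant $\epsilon$ with growing $k$ or $R$, nor weak IS coresets with $k<4\log R$. The hidden logarithmic factors are large, and we have not tried to reduce them. The upper bound starts from an optimal clustering, so its efficient implementation is a separate problem. Finally, it would be interesting to find the corresponding formulas for the other divergences listed in [1].

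## A Appendix

**A.1 Proof of Lemma 3.1.** Set
$$q=4\ell^2,\qquad\omega=\ell^2,\qquad\eta=\frac1{6\ell\sqrt M},\qquad\sigma=\sqrt{1+L/2}.$$

*The words.* Choose $b_p\in\{0,1\}^{L/2}$ so that no nonempty set of at most $2q$ of them sums to zero modulo $2$. A greedy choice works, since each step excludes at most $N^{2q}<2^{L/2}$ words. Put $v_p=(b_p,\mathbf 1-b_p)$. Then $\|y_p\|=\sigma$.

*The sets $B(y)$.* A *frequency* is a signed sum of between $1$ and $\ell$ vectors $y_p$ from distinct rows. By the choice of the words, it determines its set of summands. Call it *close* to $y$ if its distance from $\mathbb Ry$ is below $1/4$.

Frequencies are integer vectors of norm at most $\ell\sigma$. The projections of distinct close frequencies onto $\mathbb Ry$ are at least $1/2$ apart. So at most $4\ell\sigma+1\le\ell^3$ frequencies are close to $y$. Let $B(y)$ contain one summand index of each.

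The only frequencies close to $y_p$ are $\pm y_p$. Indeed, the row coordinates force a close frequency to be $\pm y_{p'}$ with $a(p')=a(p)$. If $p'\ne p$, its squared distance from $\mathbb Ry_p$ is at least $\sigma^2-(\sigma^2-1)^2/\sigma^2\ge1$.

*The density.* Let $\zeta=(\beta,g)\in\mathbb R^A\times\mathbb R^L$ be standard Gaussian. The component of $\zeta$ orthogonal to $y$ is independent of $\langle\zeta,y\rangle$. Hence, for every $f$ and every measurable $\Psi$ with $|\Psi|\le1$,
$$\big|\mathrm E\,e^{\mathrm i\omega\langle f,\zeta\rangle}\Psi(\langle\zeta,y\rangle)\big|\le e^{-\omega^2\operatorname{dist}(f,\mathbb Ry)^2/2}.\tag{A.1}$$
Define
$$T_a(g)=\sum_{p\in U,\ a(p)=a}e^{\mathrm i\omega\langle g,v_p\rangle},\qquad\rho(\zeta)=\prod_{a=1}^A\Big(1+\eta\operatorname{Re}\big(e^{\mathrm i\omega\beta_a}T_a(g)\big)\Big).$$
Let $\mathcal G$ be the event that $|T_a(g)|\le1/\eta$ for all $a$. On $\mathcal G$, every factor of $\rho$ lies in $[0,2]$.

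Expand $\mathrm E|T_a|^{2q}$ over $2q$-tuples of indices. At most $(2qM)^q$ tuples use every index an even number of times. For every other tuple, the signed sum of the words is a nonzero integer vector, so the tuple contributes at most $e^{-\omega^2/2}$. Since $M^{2q}e^{-\omega^2/2}\le1$, we get $\mathrm E|T_a|^{2q}\le2(2qM)^q$. Markov's inequality yields
$$\Pr[\mathcal G^{\rm c}]\le2A(8/36)^q\le2^{-7\ell^2}.$$

Now write
$$\rho=\sum_{s\in\{-1,0,1\}^A}c_s(g)e^{\mathrm i\omega\langle s,\beta\rangle}.$$
Call the number of nonzero entries of $s$ its *degree*. On $\mathcal G$, a coefficient of degree $n$ has modulus at most $2^{-n}$. We estimate $I=\mathrm E[\mathbf 1_{\mathcal G}\,\rho\,\Psi(\langle\zeta,y\rangle)]$ by degree.

*Degrees above $\ell$.* Let $\alpha\in\mathbb R^A$ be a unit vector whose span contains the row part of $y$. Conditioning on $g$ and using (A.1) for $\beta$, a term of degree $n$ contributes at most $2^{-n}e^{-\omega^2\operatorname{dist}(s,\mathbb R\alpha)^2/2}$. Since $\|s\|^2=n$, one choice of sign gives $\|s\mp\sqrt n\alpha\|^2\le2\operatorname{dist}(s,\mathbb R\alpha)^2$. For every $z\in\mathbb R^A$, factoring over coordinates shows that
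$$\sum_se^{-\omega^2\|s-z\|^2/4}\le(1+2e^{-\omega^2/16})^A\le2.$$
So degree $n$ contributes at most $4\cdot2^{-n}$, and all degrees above $\ell$ together contribute at most $4\cdot2^{-\ell}$.

*Degrees up to $\ell$.* This part of $\rho$ consists of the constant $1$ and at most $(2N+1)^\ell\le2^{\ell^2}$ terms $(\eta/2)^ne^{\mathrm i\omega\langle f,\zeta\rangle}$. Here $f$ is a frequency with $n$ summands, all indexed by $U$. Removing the factor $\mathbf 1_{\mathcal G}$ changes its contribution by $\mathcal O(2^{-6\ell^2})$. By (A.1), the frequencies not close to $y$ then contribute at most $2^{\ell^2}e^{-\omega^2/32}$.

Under either hypothesis of i), no close frequency occurs. If $y=y_p$ with $p\in U$, exactly $\pm y_p$ occur. With $Z\sim\mathcal N(0,\|y\|^2)$ we obtain
$$I=\mathcal O(2^{-\ell})+\begin{cases}\mathrm E\,\Psi(Z)&\text{in case i),}\\ \mathrm E\,(1+\eta\cos\omega Z)\Psi(Z)&\text{in case ii).}\end{cases}\tag{A.2}$$

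*The distribution $\nu_U$.* Consider the nonnegative measure with density $\mathbf 1_{\mathcal G}\rho$ relative to the Gaussian. By (A.2) with $y=0$, its mass is $1\pm\mathcal O(2^{-\ell})$.

For fixed $g$ in $\mathcal G$, each factor of $\rho$ is at most $2$ and has mean at most $1+e^{-\omega^2/2}$ over $\beta_a$. So each coordinate marginal is at most three times the Gaussian one, and the mass outside $[-\ell,\ell]^{A+L}$ is at most $6(A+L)e^{-\ell^2/2}$.

Let $\nu_U$ be the normalized restriction of this measure to the cube. Then (A.2) also holds with $I$ replaced by the expectation of $\Psi(\langle\zeta,y\rangle)$ under $\nu_U$. Applying it to $U$ and to $\emptyset$ proves i).

For ii), apply (A.2) to $\Psi(z)=\max\{-1,\min\{0,z\}/(\ell L)\}$. The clipping has no effect on the cube, and it changes the Gaussian expectations by $\mathcal O(2^{-\ell})$. Up to an error $\mathcal O(\ell L2^{-\ell})$, the difference in ii) therefore equals
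$$\eta\,\mathrm E[\cos(\omega Z)\min\{0,Z\}]=-\frac{\eta\sigma}{\sqrt{2\pi}}\int_0^\infty ue^{-u^2/2}\cos(\omega\sigma u)\,du.$$
Integrating by parts three times shows that the integral is $-(\omega\sigma)^{-2}+\mathcal O((\omega\sigma)^{-3})$. Hence, for large $\ell$, the difference is at least $\eta/(3\omega^2\sigma)\ge\ell^{-7}M^{-1/2}$. □
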